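\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\title{Nearly Optimal Monte Carlo Sampling for All\\ Step-up and Step-down Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many Monte Carlo samples are needed to recover, with bounded error probability, the rejections that a multiple testing procedure would make on $m$ unknown p-values. Gandy and Hahn proved that algorithms based on confidence intervals eventually find these rejections. We give an algorithm that finds them with nearly the least possible effort, for step-up and step-down procedures with arbitrary critical values. If the p-values are drawn independently from any distribution, its effort is, with high probability, within logarithmic factors of that of any competitor, even one tailored to the distribution. Against a competitor tailored to the actual p-values, up to their order, it loses at most a further factor $m^{1/11}$. This second bound extends to estimated thresholds, and its exponent is optimal already for Holm's procedure. For Hommel's procedure the optimal exponent is one. Interval based algorithms can need almost $m$ times as many samples as the new algorithm.
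\end{abstract}

\section{Introduction}
Consider $m\ge2$ hypotheses with p-values $p=(p_1,\ldots,p_m)$ and a multiple testing procedure
$$h:[0,1]^m\to\mathcal P(\{1,\ldots,m\})$$
that returns the rejected indices. We regard the testing threshold as part of $h$, and assume that $h$ commutes with relabelling the hypotheses. The p-values are accessible only by simulation: each sample for hypothesis $i$ is an independent Bernoulli$(p_i)$ variable. An algorithm chooses adaptively which hypothesis to sample and when to stop. It is \emph{$\epsilon$-safe} if, for every $p$, it stops with a set other than $h(p)$ with probability at most $\epsilon$.

Following Guo and Peddada (2008) and Gandy and Hahn (2014), the generic algorithm of Gandy and Hahn (2016) applies $h$ to the lower and upper limits of simultaneous confidence intervals. Their Theorem~1 concerns monotonic procedures that satisfy an invariance condition and are constant near $p$. It states that both resulting sets equal $h(p)$ from some iteration on, provided that the intervals cover and that those of the undecided hypotheses and of the threshold shrink. Their examples are step-up and step-down procedures, and they show that the procedure of Hommel (1988) violates the conditions.

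That theorem does not bound the effort, which can be far larger than necessary. Suppose that all p-values are zero and that the procedure of Holm (1979) is used. Intervals need of order $m^2$ samples to confirm that everything is rejected. Nearly linearly many samples suffice, because it is enough to bound how many p-values exceed each critical value, and this can be done on a subsample of the hypotheses.

This article makes three contributions. First, Section~\ref{s:alg} strengthens convergence to convergence with nearly optimal effort, for all step-up and step-down procedures (Theorem~\ref{t:main}). Second, Section~\ref{s:improve} shows that no interval based algorithm has this property, and treats estimated thresholds. Third, Section~\ref{s:lower} determines the polynomial factors that every algorithm must lose at some p-values for the procedures of Holm and Hommel (Theorem~\ref{t:lower}).

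The closest earlier work is that of Zhang et al.\ (2019). They recover the Benjamini--Hochberg rejections based on $n$ samples per hypothesis from $\tilde O(m\sqrt n)$ samples, and show that this order is optimal on average in a mixture model. They also give an upper bound for each instance. Their lower bound concerns the average only, and their algorithm uses an interval for each hypothesis. Hahn (2020) studies whether the effort has finite mean when $p$ is random. Fischer et al.\ (2024) aim at valid rejections rather than at $h(p)$.

Our task is also a pure exploration bandit problem. Garivier and Kaufmann (2016) and Juneja and Krishnasamy (2019) obtain optimality for such problems as $\epsilon\to0$ with $m$ fixed. For fixed $\epsilon$ and Gaussian samples, the general bound of Chen et al.\ (2017) loses a polynomial factor in $m$, and they show that a factor $m$ cannot be avoided in general. Like Afshani et al.\ (2017), and like work on best arm identification (Aronow et al., 2026), we average a competitor's effort over all orderings of the input. Ben-Eliezer et al.\ (2023) study a benchmark of this kind for collision detection. Lee and Valiant (2021) estimate the fraction of coins above one threshold when the coins are separated from it by a known gap.

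Section~\ref{s:disc} discusses limitations. The proofs are in the Appendix.

Throughout, $\lambda$ is the least even integer above $\lambda_0\log m$, where $\lambda_0$ is a sufficiently large absolute constant. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $c$ refer to positive absolute constants that do not depend on $\lambda_0$.

\section{The algorithm}\label{s:alg}

\subsection{Step procedures}
Fix critical values $0\le\tau_1\le\cdots\le\tau_m<1$. We say that comparison $k$ \emph{passes} if $p_{(k)}\le\tau_k$. A \emph{step procedure} (Tamhane et al., 1998) starts at a given index $k_0$. If $k_0$ passes, it examines $k_0+1,k_0+2,\ldots$ until a comparison fails. Otherwise it examines $k_0-1,k_0-2,\ldots$ until one passes. Let $K$ be the largest examined index that passes, or $0$ if there is none. The procedure rejects $\{i:p_i\le\tau_K\}$, and nothing if $K=0$.

The choices $k_0=1$ and $k_0=m$ give the step-down and step-up procedures. Exactly $K$ hypotheses are rejected, and $K$ determines the examined comparisons and their outcomes.

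We work with the \emph{angles} $\theta_i=\arcsin\sqrt{p_i}$ and $t_k=\arcsin\sqrt{\tau_k}$. Two Bernoulli laws whose angles differ by $x$ have Hellinger affinity $\cos x$, and hence Kullback--Leibler divergence at least $x^2$. By Chernoff's bound, the angle $\hat\theta$ of the mean of $N$ samples satisfies
\begin{equation}\label{e:chern}
\PP(|\hat\theta-\theta|\ge x)\le2e^{-Nx^2}.
\end{equation}

Comparison $k$ has two \emph{sides}: $\{\theta\le t_k\}$ with \emph{quota} $\kappa=k$, and $\{\theta>t_k\}$ with quota $\kappa=m-k+1$. Exactly one side contains at least its quota of hypotheses, and this determines the outcome.

\subsection{Counting hypotheses on a subsample}
Fix a budget $n\ge m$. Let $\Delta_\ell=2^{-\ell}\sqrt{m/n}$ for $\ell=0,\ldots,\bar\ell$, where $\bar\ell\le\lambda$ is the least integer with $4^{\bar\ell}\ge\lambda m$. The estimate $\hat\theta_{i\ell}$ uses its own $\lceil4\lambda/\Delta_\ell^2\rceil$ samples. Estimates are computed on demand and shared by all comparisons. Each hypothesis also receives an independent priority $U_i$, uniform on $[0,1]$.

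Fix a comparison $k$. Hypothesis $i$ is \emph{settled} at the first level $\ell$ with $|\hat\theta_{i\ell}-t_k|\ge\Delta_\ell/2$, on the side containing that estimate. Let $O_\ell$ be the set of hypotheses still unsettled after level $\ell$. For a given side, let $D_\ell$ be the set settled on it by level $\ell$. Then
$$D_{\ell-1}\subseteq D_\ell\subseteq D_\ell\cup O_\ell\subseteq D_{\ell-1}\cup O_{\ell-1}.$$
Choose $L\le\bar\ell$ and sets $A_\ell\in\{D_\ell,D_\ell\cup O_\ell\}$ with $A_L=D_L$. With $X_\ell=A_\ell\triangle A_{\ell-1}$,
\begin{equation}\label{e:tele}
|D_L|=|A_0|+\sum_{\ell=1}^L\pm|X_\ell|,
\end{equation}
where the sign is positive if $A_{\ell-1}$ was chosen as $D_{\ell-1}$ and negative otherwise. We estimate each term at its own rate, as in multilevel Monte Carlo (Giles, 2008).

A \emph{rate} is a power of two $\rho\in[1/m,1]$. It is \emph{available} at level $\ell$ if the status up to level $\ell$ of every $i$ with $U_i\le\rho$ is known. It then gives the following limits for $|X_\ell|$:
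\begin{equation}\label{e:lim}
\Big(\sqrt{|\{i\in X_\ell:U_i\le\rho\}|/\rho}\pm e_\rho\Big)_+^2,\qquad e_1=0,\quad e_\rho=\sqrt{\lambda/\rho}\ \text{ for }\rho<1.
\end{equation}
Inserting the appropriate limits into \eqref{e:tele} gives a lower bound for $|D_L|$. The comparison is \emph{resolved} in favour of a side once such a bound exceeds $\kappa-1$, for some $L$, sets $A_\ell$ and available rates. The best bound can be found by a recursion over $\ell$ with two states.

A \emph{sweep} for comparison $k$ does the following at each level $\ell\ge1$. Among the $i$ known to lie in $O_{\ell-1}$ whose estimate $\hat\theta_{i\ell}$ is unfinished, it takes the one with the smallest $U_i$, if any, and draws one more sample for that estimate. Spending equally on all levels is the greedy covering rule of Koufogiannakis and Young (2013).

\begin{algorithm}[One run with budget $n$]\label{a:run}
Compute all $\hat\theta_{i0}$. Follow the step procedure, resolving each examined comparison by sweeps, and so obtain $K$. If $K\ge1$, sweep for comparison $K$ until $K$ hypotheses are known to be settled on its lower side. Return these $K$ hypotheses. Abstain if a sweep is empty or if more than $\lambda^{18}n$ samples would be needed.
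\end{algorithm}

\begin{algorithm}[Sequential algorithm]\label{a:seq}
In stage $j=1,2,\ldots$, perform $\lceil4\log(2j^2/\epsilon)\rceil$ independent runs with budget $2^jm$. If more than half of them return the same set, return it and stop.
\end{algorithm}

\subsection{Convergence results}\label{s:results}
For an algorithm $\A$, let $T_\A(p)$ be its expected number of samples, averaged over the $m!$ orderings of $p$. Let
$$\OPT(p)=\inf\{T_\A(p):\A\text{ is $1/20$-safe}\}.$$
The competitor in this infimum may be designed for $p$, but must be safe everywhere. For a sufficiently large absolute constant $C$, put
$$\Phi(B)=C\,B\,(\log m)^{19}\log\frac{\log(B+2)}{\epsilon}.$$

\begin{theorem}\label{t:main}
Let $h$ be a step procedure and $0<\epsilon\le1/20$. Algorithm~\ref{a:seq} is $\epsilon$-safe, and its expected number of samples $T(p)$ has the following properties.
\begin{enumerate}
\item Let $p_1,\ldots,p_m$ be independent with an arbitrary common distribution. For every $1/20$-safe algorithm $\A$ and every $B>0$,
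$$\PP\big(T_\A(p)\le B\ \text{ and }\ T(p)>\Phi(B)\big)\le m^{-2}.$$
\item For every $p\in[0,1]^m$, we have $T(p)\le m^{1/11}\,\Phi(\OPT(p))$.
\end{enumerate}
\end{theorem}

The distribution in the first part may have atoms, and $\A$ may depend on it. By integration, the first part also holds if the p-values are independent and identically distributed given a latent factor.

The following routine observation shows that $T(p)<\infty$ whenever $h$ is constant near $p$, and that this condition is necessary. It also gives a weaker guarantee for procedures without any monotonicity or invariance.

\begin{remark}\label{r:any}
Let $h$ be any non-constant procedure and $d(p)=\inf\{\|\theta-\theta'\|_\infty:h(p')\ne h(p)\}$. If $d(p)=0$, no $\epsilon$-safe algorithm returns $h(p)$ with probability above $\epsilon$. If $d(p)>0$, then $\OPT(p)<\infty$. One $\epsilon$-safe algorithm has expected effort at most $m\,\Phi(\OPT(p))$ for all $p$.
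\end{remark}

\section{Improving on interval based algorithms}\label{s:improve}
Call an algorithm \emph{interval based} if it maintains intervals that, for every $p$, contain all p-values at all times with probability at least $19/20$, and stops only when $h$ agrees at the lower and upper limits. This includes the generic algorithm of Gandy and Hahn (2016) with any sampling rule and such coverage.

\begin{proposition}\label{p:interval}
Let $h$ be Holm's procedure, the step-down procedure with $\tau_k=\alpha/(m+1-k)$, where $0<\alpha\le1/2$. At $p=0$, every interval based algorithm needs $\gtrsim m^2/\alpha$ samples in expectation, whereas $T(0)\le\Phi(O(\lambda^3m/\alpha))$.
\end{proposition}

The generic algorithm also allows the threshold to depend on the p-values. The second part of Theorem~\ref{t:main} extends to thresholds that depend on their mean $\bar p$.

\begin{proposition}\label{p:thr}
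Let $h(p)$ be a step procedure with critical angles $t_k(\bar p)$, where each $t_k:[0,1]\to[0,\pi/2)$ is non-increasing and $\Lambda$-Lipschitz. One $\epsilon$-safe algorithm has expected effort at most $C_\Lambda m^{1/11}\Phi(\OPT(p))$ for all $p$, where $C_\Lambda$ depends only on $\Lambda$.
\end{proposition}

This covers the Bonferroni, Holm, Hochberg and Benjamini--Hochberg procedures at the threshold $\alpha/\min(1,2\bar p)$ of Pounds and Cheng (2006), capped at any fixed value below one. Then $\Lambda$ depends only on $\alpha$ and the cap.

\section{The procedures of Holm and Hommel force polynomial factors}\label{s:lower}

\begin{theorem}\label{t:lower}
Let $0<\alpha\le1/2$, let $m$ be sufficiently large, and let $\A$ be $1/20$-safe for $h$.
\begin{enumerate}
\item If $h$ is Holm's procedure at level $\alpha$, there is a $p$ with $\OPT(p)<\infty$ and
$T_\A(p)\gtrsim\lambda^{-1}m^{1/11}\OPT(p)$.
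\item If $h$ is Hommel's procedure at level $\alpha$, there is a $p$ with $\OPT(p)<\infty$ and
$T_\A(p)\gtrsim m\,\OPT(p)$.
\end{enumerate}
\end{theorem}

In both constructions $\OPT(p)$ is polynomial in $m/\alpha$. Hence the exponent $1/11$ in Theorem~\ref{t:main} is exact for Holm's procedure, and the exponent $1$ in Remark~\ref{r:any} is exact for Hommel's.

For Holm's procedure, a competitor designed for a list of distinct p-values can rule out additional large p-values by looking for repeated values. This is cheaper than counting. By the first part of Theorem~\ref{t:main}, no fixed competitor has such an advantage on typical independent p-values.

\section{Discussion}\label{s:disc}
Bounding counts on subsamples gives nearly optimal effort for every step procedure. The results concern orders of magnitude. The power of the logarithm has not been optimised, and the constants in Algorithm~\ref{a:run} are too large for practical use. For particular critical values, the factor $m^{1/11}$ may be unnecessary.

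Unlike the theorem of Gandy and Hahn, our results use independence of the samples across hypotheses. Algorithm~\ref{a:seq} also reports only a final answer. Running the generic algorithm alongside it restores the intermediate report of rejected, non-rejected and undecided hypotheses, at twice the effort and the sum of the two error probabilities.

\appendix
\section{Proofs}

\subsection{Auxiliary results}
An algorithm is \emph{symmetric} if it starts by relabelling the hypotheses uniformly at random. A \emph{$B$-certifier} is a symmetric algorithm that draws at most $B$ samples, may abstain, and at every $p$ returns a wrong set with probability at most $1/10$. It \emph{certifies} $p$ if it returns $h(p)$ with probability at least $9/10$. We use four facts.
\begin{enumerate}
\item[(C1)] If a $1/20$-safe $\A$ is made symmetric and stopped after $20B$ samples, it certifies every $p$ with $T_\A(p)\le B$, by Markov's inequality.
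\item[(C2)] For $x\ge1$, a majority vote of $\lceil4x\rceil$ copies reduces both failure probabilities from $1/10$ to $e^{-x}$, by Hoeffding's inequality. A certifier with error probability at most $e^{-\lambda}$ is called \emph{strong}.
\item[(C3)] By (C2), Algorithm~\ref{a:seq} is $\epsilon$-safe with any certifiers as runs, and a stage whose runs certify $p$ fails to stop with probability at most $1/40$. Using the same $B$-certifier in all stages gives $\OPT(p)\lesssim B$ for each $p$ that it certifies.
\item[(C4)] For a step procedure, a $B$-certifier that certifies some $p$ has $B\ge0.8m$. Indeed, setting $p_i$ to one of $0$ and $1$ changes $h(p)$, so each $i$ is sampled with probability at least $0.8$.
\end{enumerate}

Write $H^2(\sP,\sQ)=1-\int\sqrt{d\sP\,d\sQ}$. The first lemma is a version of the known chain rule for this distance (see Jayram, 2009).

\begin{lemma}\label{l:hell}
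Let $\sP,\sQ$ be laws of a finite sequence of observations. Let $\HH$ be the sum, over all steps, of $H^2$ between the two conditional laws of the next observation. For any statistic $f\in[0,1]$,
$$\big(\sqrt{\E_\sP f}-\sqrt{\E_\sQ f}\big)^2\le2H^2(\sP,\sQ)\le24\,\E_\sP\min(\HH,1).$$
\end{lemma}
\begin{proof}
The first inequality is the triangle inequality in $L^2$. For the second, work under $\sP$. Let $R_j^2$ be the likelihood ratio after $j$ steps, and let $H_j^2$ be the $j$th summand of $\HH$. Then $\E(R_j\mid\text{past})=R_{j-1}(1-H_j^2)$.

Stop at the first time $\sigma$ at which $R_\sigma\ge2$, or the next summand would take the sum above $1$, or the sequence ends. Then $\delta:=1-\E R_\sigma\le2\E\min(\HH,1)$ and $\E(R_\sigma-1)^2\le2\delta$. Since $R\le2(R-1)^2$ for $R\ge2$,
\[H^2(\sP,\sQ)\le\delta+\E(R_\sigma;\text{stopped early})\le5\delta+2\sP(\HH>1)\le12\,\E\min(\HH,1).\qedhere\]
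\end{proof}

For an algorithm with a bounded number of samples, let $N_i$ be the number drawn for $i$, and let $w_i(x)=\E_\theta\min(x^2N_i,1)$. As $1-\cos x\le x^2/2$, Lemma~\ref{l:hell} gives, for every event $E$,
\begin{equation}\label{e:move}
|\PP_\theta(E)-\PP_{\theta'}(E)|\le10\Big(\sum_iw_i(|\theta_i-\theta_i'|)\Big)^{1/2}.
\end{equation}
The next proof swaps two hypotheses, in the spirit of Simchowitz et al.\ (2017).

\begin{lemma}\label{l:equal}
For a symmetric algorithm, $|\theta_i-\theta_j|\le x$ implies $w_i(x)\lesssim w_j(x)$.
\end{lemma}
\begin{proof}
Let $a=\lfloor1/(96x^2)\rfloor+1$. Stop when the algorithm requests the $a$th sample of $i$ or of $j$, before it sees that sample. Let $af_i$ and $af_j$ be the numbers of samples requested for $i$ and $j$ by then.

Swapping $\theta_i$ and $\theta_j$ turns $\E f_i$ into $\E f_j$, and has $\HH\le(f_i+f_j)/96$. Lemma~\ref{l:hell} gives $\E f_i\le2\E f_j+\frac12\E(f_i+f_j)$, so $\E f_i\le5\E f_j$. Finally, $\min(N_i/a,1)\le f_i+f_j$ and $f_j\le\min(N_j/a,1)$, while $\min(N/a,1)\asymp\min(x^2N,1)$ for integers $N\ge0$.
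\end{proof}

\subsection{Proofs of Section \ref{s:results}}
We compare the rates needed by Algorithm~\ref{a:run} with the effort that a competitor spends near each critical value. Fix a budget $n\ge m$ and a strong $B$-certifier $\A$ with $B\le n$.

Let $\A$ certify $p$, and let $k$ be examined at $p$. Let $F$ be the set of hypotheses on the side that meets its quota $\kappa$, and let $M=|F|-\kappa+1$. Moving $M$ members of $F$ to the other side changes $K$. Call $g_i=|\theta_i-t_k|$ the \emph{gap} of $i$, and put
\begin{gather*}
Z_\ell=\{i\in F:g_i<\Delta_\ell\},\qquad M_\ell=M-|Z_\ell|,\\
V_\ell=\{i:g_i<2\Delta_\ell\},\qquad W_\ell=\{i:g_i<3\Delta_\ell\},\qquad
r_\ell=\frac{\Delta_\ell^2}{|W_\ell|}\sum_{i\in W_\ell}\E_\theta N_i.
\end{gather*}
Here $N_i$ refers to $\A$, and $r_\ell=\infty$ if $W_\ell$ is empty. By Lemma~\ref{l:equal},
\begin{equation}\label{e:w}
w_i(6\Delta_\ell)\lesssim r_\ell\qquad(i\in W_\ell).
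\end{equation}

Let $L$ be the largest $\ell\in\{1,\ldots,\bar\ell\}$ with $M_\ell>0$ and $M_\ell\min_{1\le j\le\ell}r_j\ge\lambda^{-2}$, or $L=0$ if there is none. Let $t'=t_k$ if $F$ is on the upper side, and $t'=\min(t_k+\Delta_{\bar\ell},\pi/2)$ otherwise. Thus $t'$ is on the side opposite to $F$. Obtain $\theta^\circ$ from $\theta$ by moving all of $Z_L$ to $t'$.

\begin{lemma}\label{l:cut}
We have $M_L\ge1$. For every event $E$ concerning $\A$, $|\PP_\theta(E)-\PP_{\theta^\circ}(E)|\lesssim\lambda^{-1/2}$.
\end{lemma}
\begin{proof}
Move the $\min(M,|Z_L|)$ members of $Z_L$ with the smallest gaps to $t'$, and apply \eqref{e:move}. Those in $Z_{\bar\ell}$ contribute at most $4B\Delta_{\bar\ell}^2\le4/\lambda$ to the sum. For $\ell>L$, at most $\max(M_\ell,0)$ of them lie in $Z_{\ell-1}\setminus Z_\ell$. Each of these moves by at most $3\Delta_\ell$ and so, by \eqref{e:w}, contributes $\lesssim\min_{1\le j\le\ell}r_j$. By the maximality of $L$, level $\ell$ contributes $\lesssim\lambda^{-2}$.

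The sum is therefore $O(1/\lambda)$. If $M$ hypotheses had been moved, $\A$ would return a wrong set with probability $0.9-O(\lambda^{-1/2})$. Hence $|Z_L|<M$, and all of $Z_L$ has been moved.
\end{proof}

For $1\le\ell\le L$, let $u_\ell$ be the smaller of the sizes of $V_\ell\cap(F\setminus Z_L)$ and $V_\ell\setminus(F\setminus Z_L)$. These two sets are the members of $V_\ell$ on the two sides under $\theta^\circ$. For $\Gamma\ge1$, call the pair $(k,\ell)$ \emph{$\Gamma$-deficient} if
$$r_\ell<\Gamma^{-1}\lambda^{-10}\min(1,u_\ell/M_L^2).$$

\begin{lemma}\label{l:run}
At every $p$, Algorithm~\ref{a:run} returns a wrong set with probability at most $0.01$. If $\A$ certifies $p$, no pair is $\Gamma$-deficient and $\Gamma B\le n$, it returns $h(p)$ with probability at least $0.98$.
\end{lemma}
\begin{proof}
Regard all estimates as generated in advance. The sets $X_\ell$ depend only on them, and so are independent of the priorities. Apply \eqref{e:chern} to the estimates and to the binomial counts in \eqref{e:lim}, using that the sine is $1$-Lipschitz. Outside an event of probability $O(m\lambda^2e^{-\lambda})\le0.01$, all $|\hat\theta_{i\ell}-\theta_i|<\Delta_\ell/2$ and all limits \eqref{e:lim} are valid.

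We work on this good event. Hypotheses are then settled on their true sides, so any returned set is correct. Moreover $O_{\ell-1}\subseteq V_\ell$, and each limit is within $4e_\rho|X_\ell|^{1/2}+4e_\rho^2$ of $|X_\ell|$.

(1) \emph{Sufficient rates.} Fix an examined $k$. For $1\le\ell\le L$, let $\rho_\ell$ be the smallest rate that is at least $\min\{1,\lambda^4(u_\ell+M_L)/M_L^2\}$. These rates are non-increasing in $\ell$. We claim that $k$ is resolved once they are available.

We have $F\setminus Z_L\subseteq D_L\subseteq F$. With $z=|D_L\cap Z_L|$, this gives $|D_L|=\kappa-1+M_L+z$. Choose each $A_\ell$ as close to $D_L$ as possible, so that
$$|A_\ell\triangle D_L|=\min(|O_\ell\cap D_L|,|O_\ell\setminus D_L|).$$
Since $O_\ell\subseteq O_{\ell-1}\subseteq V_\ell$, we get $|X_\ell|\le2(u_\ell+z)$. Also $e_{\rho_\ell}^2\le\lambda^{-3}M_L^2/(u_\ell+M_L)$. The error at each level is thus $O(\lambda^{-3/2}(M_L+z))$. The total error is below $M_L+z$, which proves the claim.

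For $k=K$ we have $M=M_L=1$. Hence all $\rho_\ell=1$, and their availability also makes $D_L=F$ known, as the last step of the run requires.

(2) \emph{Useful samples.} Call $\hat\theta_{i\ell}$ \emph{needed} for $k$ if $1\le\ell\le L$, $i\in O_{\ell-1}$ and $U_i\le\rho_\ell$. By (1), some needed estimate is unfinished as long as the run sweeps for $k$. Take one with minimal $\ell$. As the rates are non-increasing, its hypothesis is known to lie in $O_{\ell-1}$. The sweep therefore draws, at level $\ell$, a sample for a needed estimate. So no sweep is empty, and the number of sweeps is at most the total sample size of all needed estimates.

(3) \emph{Their total size.} The definition of $L$ and the absence of deficient pairs give $\rho_\ell\lesssim\Gamma\lambda^{14}r_\ell$. Let $\bar\rho_{i\ell}$ be the maximum of $\rho_\ell$ over the examined $k$ for which $\ell\le L$ and $i\in V_\ell$, or $0$ if there is none. This quantity is not random.

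Divide the line into cells of length $\Delta_\ell$. If $i\in V_\ell$, then $W_\ell$ contains all hypotheses in the cell of $\theta_i$ and lies within the eleven cells centred on it. Summing over cells gives $\sum_i\bar\rho_{i\ell}\lesssim\Gamma\lambda^{14}\Delta_\ell^2B$. The estimates with $U_i\le\bar\rho_{i\ell}$ thus have expected total size $\lesssim\lambda^{16}n$.

Level $0$ costs at most $5\lambda n$ samples, and a sweep at most $\lambda$. By Markov's inequality, the limit of $\lambda^{18}n$ samples is reached on the good event with probability $O(1/\lambda)$.
\end{proof}

It remains to exclude deficient pairs. The following preparation serves both parts of the theorem.

Let $(k,\ell)$ be $\Gamma$-deficient. Write $u=u_\ell$, $V=V_\ell$, $\Delta=\Delta_\ell$ and $\mu=\max(M_L,\lceil\sqrt u\rceil)$. Since $r_\ell\ge\lambda^{-2}/M_L$, we have $u\ge\lambda^8M_L$. Hence
\begin{equation}\label{e:par}
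\lambda^4\mu/2\le u\le\mu^2,\qquad r_\ell\le r:=4\Gamma^{-1}\lambda^{-10}u/\mu^2.
\end{equation}

\emph{Queries.} Let $[p_-,p_+]$ be the range of p-values with angles within $2\Delta$ of $t_k$. Exchanging the outcomes $0$ and $1$ if necessary, assume that $\gamma=p_-+p_+\le1$. Generate a sample for a hypothesis with p-value $p_i$ in this range as follows. With probability $1-\gamma$, return $0$. Otherwise make a \emph{query}, whose answer $Y\in\{-1,1\}$ equals $1$ with probability $p_i/\gamma$, and return $(1+Y)/2$. Then
$$|\E Y|\le\beta:=(p_+-p_-)/\gamma,\qquad\gamma\beta^2\le2(\sqrt{p_+}-\sqrt{p_-})^2\lesssim\Delta^2.$$

\emph{Exposure.} Apply this to the members of a set $W\subseteq V$, and let $N_i'$ count the queries of $i$. The first $\lfloor1/(\lambda\beta^2)\rfloor$ of them are \emph{early}. The hypothesis becomes \emph{exposed} just before the next one is answered. Early queries occur only if $\beta^2\le1/\lambda$. With $\Xi=\sum_{i\in W}\min(\beta^2N_i',1)$, there are at most $\Xi/\beta^2$ early queries and at most $\lambda\Xi$ exposures.

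The run is \emph{calm} as long as, for each $i\in W$, the partial sums of its early answers are at most $1/\beta$ in absolute value. By Hoeffding's maximal inequality, this fails with probability at most $2me^{-\lambda/8}$. In a calm run, the early answers of each hypothesis have likelihood proportional to
\begin{equation}\label{e:calm}
\prod(1+xY)\in[e^{-2},e^2]\qquad\text{for all means }x\in[-\beta,\beta].
\end{equation}

Let $E$ be the event that the run is calm, that
\begin{equation}\label{e:load}
\Xi\le\lambda^2r|W|,\qquad\beta^2\sum_{i\in W}N_i'\le\lambda^2rm,
\end{equation}
and that $\A$ returns a set whose size implies that $k$ is examined and the side of $F$ meets its quota. We claim that
\begin{equation}\label{e:E}
\PP_{\theta^\circ}(E)\ge0.8.
\end{equation}
By \eqref{e:w}, Markov's inequality and Lemma~\ref{l:cut}, the following hold under $\theta^\circ$ with probability $0.9-O(\lambda^{-1/2})$: the output is $h(p)$, $\sum_W\min(\Delta^2N_i,1)\le\lambda r|W|$, and $\Delta^2\sum_WN_i\le\lambda rm$.

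Abort $\A$ before it breaks either bound. Wald's identity gives $\beta^2\E N_i'\lesssim\Delta^2\E N_i$. Applied to the first $\lfloor\Delta^{-2}\rfloor$ samples of $i$, it also gives $\E\min(\beta^2N_i',1)\lesssim\E\min(\Delta^2N_i,1)$. Another use of Markov's inequality proves \eqref{e:E}.

Below, a run is stopped as soon as it ceases to be calm or is about to break \eqref{e:load}. Its \emph{record} contains the internal randomness of $\A$, all samples and all queries.

\begin{lemma}\label{l:iid}
If the p-values are independent and identically distributed, the probability that $\A$ certifies $p$ and some pair is $1$-deficient is $O(m^3\lambda^2e^{-c\lambda})$.
\end{lemma}
\begin{proof}
Fix $k$, the side of $F$, and the values of $L$, $\ell$ and $M_L$. There are $O(m^2\lambda^2)$ choices. The passage from $\theta$ to $\theta^\circ$ is now a fixed map applied to each coordinate.

Condition on $V$ and on the p-values outside $V$, and let $v=|V|$. The $\theta_i^\circ$ with $i\in V$ are independent with a common law. The value of $M_L$ prescribes the number $a$ of them on the side of $F$, and hence $u=\min(a,v-a)$, $\mu$ and $r$. Condition also on this count. Let $\eta$ be the conditional probability that $p$ is certified and $(k,\ell)$ is $1$-deficient with the chosen parameters. Assume $\eta>0$, so that \eqref{e:par} holds. It suffices to show that $\eta\lesssim me^{-c\lambda}$.

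Keep the conditional laws on the two sides fixed. Let $\sP$ and $\sQ$ draw the angles in $V$ independently, giving the side of $F$ probability $a/v$ and $(a-d)/v$ respectively, where $d=\lambda\mu\le u/2$. Take $W=V$.

Under $\sP$ the count equals its mode $a$ with probability at least $1/(m+1)$. Thus \eqref{e:E} gives $\sP(E)\ge0.8\eta/(m+1)$. Under $\sQ$ the count has mean $a-\lambda\mu$ and variance at most $2u\le2\mu^2$. By Bernstein's inequality it is at most $a-M_L$, except with probability $e^{-c\lambda}$. In that case $E$ implies a wrong output. Hence $\sQ(E)\le e^{-\lambda}+e^{-c\lambda}$.

To compare the two laws, add the angle of each hypothesis to the record when it is exposed. Given the record, the angles remain independent. By \eqref{e:calm}, the posterior probabilities of a side for an unexposed hypothesis are $\gtrsim u/v$ under both laws and differ by $O(d/v)$. Given the side, the two posteriors agree.

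The conditional $\chi^2$-divergence of $\sP$ from $\sQ$ is therefore $O(d^2/(uv))$ at an exposure, $O(\beta^2d^2/v^2)$ at an early query, and zero otherwise. On every stopped record, these sum to
$$O\big(\lambda\Xi d^2/(uv)\big)=O(\lambda^5r\mu^2/u)=O(\lambda^{-5})\le1.$$
So the likelihood ratio of the stopped record has second moment at most $e$ under $\sQ$. The Cauchy--Schwarz inequality gives $\sP(E)^2\le e\,\sQ(E)$, and the bound on $\eta$ follows.
\end{proof}

\begin{lemma}\label{l:all}
If $\A$ certifies $p$, no pair is $m^{1/11}$-deficient.
\end{lemma}
\begin{proof}
Suppose otherwise, and work with $\theta^\circ$ and $\Gamma=m^{1/11}$. We move $\mu$ further hypotheses from the side of $F$, the \emph{source}, to the other side, the \emph{target}, without $\A$ noticing.

(1) \emph{Lists and groups.} Describe a hypothesis by its \emph{value} $\arcsin\sqrt{\PP(Y=1)}$. All values lie in an interval of length $O(\beta)$. Put $g=1$ if $u^2\le m^{2/11}\mu^3$, and $g=\lambda$ otherwise. Let $s=g\lfloor u/(8g\mu)\rfloor$, so that $s\asymp u/\mu\gtrsim\lambda^4$.

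On each side, sort $u$ members of $V$ by value and cut them into consecutive \emph{groups} of size $g$. Keep the $\lfloor u/(2g)\rfloor$ groups of smallest diameter, which have diameter $O(\beta g/u)$. Join consecutive kept groups into at least $4\mu$ \emph{lists} of size $s$. Keep the $\mu$ lists of smallest diameter, which have diameter $O(\beta/\mu)$.

Pair the source lists with the target lists to form $\mu$ \emph{blocks}. Let $W$ consist of their $2\mu s$ members. As $\A$ is symmetric, \eqref{e:E} still holds when the list entries are assigned to $W$ uniformly at random. Call this experiment $\mathcal E_0$.

Put $\xi=2\lambda^3r$. There are at most $\xi\mu s$ exposures, and $\Xi\le\xi\mu s$. By \eqref{e:par},
\begin{equation}\label{e:xi}
\xi\lesssim\lambda^{-7}m^{-1/11}u/\mu^2\le\lambda^{-7},\qquad\xi\mu/s\lesssim\lambda^{-7}.
\end{equation}

(2) \emph{Exposures are spread out.} Add the list and group of each hypothesis to the record when it is exposed. Stop the run also when a list has more than $J=\lambda(\xi s+1)\le s/4$ exposed members or, if $g=\lambda$, when a group has more than $g/2$.

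This is unlikely in $\mathcal E_0$. To see it, reveal the exact entry at each exposure. Swapping the entries of two unexposed hypotheses changes the posterior weight of an assignment by a factor of at most $e^8$, by \eqref{e:calm}. At least $\mu s$ hypotheses are unexposed, so the next exposed one carries any given entry with probability at most $e^8/(\mu s)$.

The number of exposures among any $z$ entries is thus dominated by a binomial variable of mean $O(\xi z)$. A binomial variable reaches $x$ with probability at most $2^{-x}$ if $x$ is at least six times its mean. Hence the new rule applies with probability $O(m2^{-\lambda/2})$. Let $E'$ be the event that $E$ occurs and the run is not stopped. Its probability in $\mathcal E_0$ is at least $0.75$.

(3) \emph{Five modifications.} Each experiment below is obtained from the previous one.
\begin{itemize}
\item[$\mathcal E_1$:] Early queries are answered using a fixed value from the list of the hypothesis. The assignment within lists can then be postponed until exposure. Each list has an urn with $g$ tickets per group. An exposed hypothesis draws a ticket without replacement, and then a uniformly chosen unused entry of that group.
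\item[$\mathcal E_2$:] In each block, $s-1$ hypotheses belong to the source list and $s+1$ to the target list. The urns are unchanged, and none is exhausted before the run stops.
\item[$\mathcal E_3$:] Each target urn gets one extra ticket for a uniformly chosen \emph{marked} group. If a group has no unused entry, its first entry is reused.
\item[$\mathcal E_4$:] Exposed members of a marked group answer according to its first entry.
\item[$\mathcal E_5$:] The assignment is again made in advance, and early queries use the hypothesis's own value.
\end{itemize}
Experiment $\mathcal E_5$ is a run of $\A$ on a random vector of p-values. Each source list has lost a uniformly chosen entry, which does not affect draws without replacement from it. Each marked group has become $g+1$ copies of its first entry. The side of $F$ has lost $|Z_L|+\mu\ge M$ members in all, so $E'$ has probability at most $e^{-\lambda}$ in $\mathcal E_5$.

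By Lemma~\ref{l:hell}, we reach a contradiction once we show that $\E\HH\lesssim1/\lambda$ for the stopped records of each two consecutive experiments. In each case we may reveal, at the start, hidden variables that have the same law in both.

(4) \emph{$\mathcal E_0$ and $\mathcal E_1$, and likewise $\mathcal E_4$ and $\mathcal E_5$.} Reveal the whole assignment. Each early query contributes $O(\beta^2/\mu^2)$. So $\HH\lesssim\Xi/\mu^2\lesssim\xi$.

(5) \emph{$\mathcal E_1$ and $\mathcal E_2$.} Reveal the partition of $W$ into blocks. The posterior then factorises over blocks. In a given block, the unexposed source members form a set of size $j$ in $\mathcal E_1$ and $j-1$ in $\mathcal E_2$, where $3s/4\le j\le s$. It is chosen among at least $3s/2$ hypotheses, with probability proportional to a product of weights $x_i\in[e^{-4},e^4]$ that are the same in both experiments. By swapping two hypotheses, the inclusion probabilities are mutually comparable, as are their complements. So all are bounded away from $0$ and $1$.

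Let $\mathsf e_j$ denote the elementary symmetric polynomials. The inclusion probability of $i$ in $\mathcal E_1$ is $x_i\mathsf e_{j-1}(x_{-i})/\mathsf e_j(x)$. It exceeds that in $\mathcal E_2$ by
$$d_i=\frac{x_i\,(\mathsf e_{j-1}^2-\mathsf e_j\mathsf e_{j-2})(x_{-i})}{\mathsf e_j(x)\,\mathsf e_{j-1}(x)}.$$
The polynomial $\mathsf e_{j-1}^2-\mathsf e_j\mathsf e_{j-2}$ is symmetric and has degree at most two in each variable. Its coefficients are of the form $\binom{2l}{l}-\binom{2l}{l-1}\ge0$. Therefore the $d_i$ are non-negative and mutually comparable. They sum to one, so $d_i\lesssim1/s$.

An early query thus contributes $O(\beta^2/s^2)$ and an exposure $O(1/s^2)$. This gives $\HH\lesssim\xi\mu/s$.

(6) \emph{$\mathcal E_2$ and $\mathcal E_3$.} Reveal the list of each hypothesis, and consider a record possible in $\mathcal E_2$. Only target tickets contribute. Suppose that $j\le J$ tickets have left an urn, $j_G$ of them for group $G$. In $\mathcal E_3$, the posterior probability $\pi_G$ that $G$ is marked is proportional to $1/(g+1-j_G)$, so $\pi_G\lesssim g/s$. In the two experiments, the next ticket is for $G$ with probabilities
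$$\frac{g-j_G}{s-j}\qquad\text{and}\qquad\frac{g-j_G+\pi_G}{s+1-j}.$$
Their ratio is $1+O(1/s)$, except when $g=j_G=1$. The exceptional groups have total probability $O(J/s^2)$.

Hence $\HH\lesssim\xi\mu/s$ if $g=\lambda$. If $g=1$, then $\HH\lesssim\xi\mu J/s=\lambda(\xi^2\mu+\xi\mu/s)$. By \eqref{e:xi} and the choice of $g$, we have $\xi^2\mu\lesssim\lambda^{-14}m^{-2/11}u^2/\mu^3\le\lambda^{-14}$.

(7) \emph{$\mathcal E_3$ and $\mathcal E_4$.} These coincide if $g=1$, so let $g=\lambda$. Reveal the lists and the marks, and record the entries drawn. Only queries to exposed members of marked groups contribute, each $O((\beta g/u)^2)$. In $\mathcal E_3$, given the stopped record without the marks, each group is marked with probability $O(g/s)$, as in (6). By \eqref{e:load},
$$\E\HH\lesssim\frac gs\Big(\frac gu\Big)^2\lambda^2rm\lesssim\lambda^{-5}\frac{m^{10/11}}{\mu u^2}.$$
Here $\mu^4\ge u^2>m^{2/11}\mu^3$. Thus $\mu>m^{2/11}$ and $\mu u^2>m^{2/11}\mu^4>m^{10/11}$, so $\E\HH\lesssim\lambda^{-5}$.
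\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Safety follows from Lemma~\ref{l:run} and (C3).

Given a $1/20$-safe algorithm and $B$, facts (C1) and (C2) yield one strong $B'$-certifier, with $B'\asymp\lambda B$, that certifies all $p$ at which the given algorithm has effort at most $B$. If such a $p$ exists, then $B\gtrsim m$ by (C4). By Lemmas~\ref{l:run} and~\ref{l:all}, all runs with budget $n\ge m^{1/11}B'$ certify each such $p$.

If the runs of all stages $j\ge j_*$ certify $p$, then (C3) and a geometric series give
$$T(p)\lesssim\lambda^{18}2^{j_*}m\log(2j_*/\epsilon).$$
Choosing an algorithm with effort at most $B=2\OPT(p)$ proves the second part.

For the first part, apply Lemma~\ref{l:iid} to the $O(\lambda)$ stages with $B'\le n<m^{1/11}B'$. Outside a set of $p$ of probability $O(m^3\lambda^3e^{-c\lambda})\le m^{-2}$, no certified $p$ has a $1$-deficient pair at any of these budgets. For such $p$, all runs with $n\ge B'$ certify $p$, and so $T(p)\le\Phi(B)$.
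\end{proof}

\begin{proof}[Proof of Remark \ref{r:any}]
The probability of returning a given set within a given number of samples is continuous in $p$. This settles the case $d(p)=0$. Otherwise, (C1) and \eqref{e:move} give $\OPT(p)\gtrsim d(p)^{-2}$.

Use the following run in Algorithm~\ref{a:seq}. Compute all $\hat\theta_{i0}$, and return the value of $h$ if it is constant on the box of radius $\Delta_0/2$ around them. This costs at most $5\lambda n$ samples. By \eqref{e:chern} it is a certifier, and it certifies $p$ once $n>m\,d(p)^{-2}$.
\end{proof}

\subsection{Proofs of Section \ref{s:improve}}
Write $\nu_p(j)=|\{i:p_i>\alpha/j\}|$. Holm's procedure rejects everything if and only if $\nu_p(j)<j$ for all $j\le m$.

For a power of two $J\le m$, the \emph{coarse test at $J$} selects each hypothesis independently with probability $\pi=\min(1,\lambda/J)$. From $O(\lambda J/\alpha)$ samples each, it flags the selected $i$ with $p_i>\alpha/(2J)$ and none with $p_i\le\alpha/(4J)$. It raises an alarm if at least $\pi J/2$ are flagged. Its expected cost is $O(\lambda^2m/\alpha)$. By \eqref{e:chern}, except with probability $O(me^{-c\lambda})$,
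\begin{itemize}
\item there is an alarm if $\nu_p(j)\ge j$ for some $j\in[J,2J)$;
\item there is no alarm if at most $J/4$ p-values exceed $\alpha/(4J)$.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{p:interval}]
Run all coarse tests. Abstain if there is an alarm or the cost reaches a large constant times $\lambda^3m/\alpha$, and reject everything otherwise. This certifies $p=0$. The bound on $T(0)$ follows from (C3) and the first part of Theorem~\ref{t:main}, applied to the point mass at $0$.

An interval based algorithm that stops correctly at $p=0$ has at least $m/2$ upper limits that are at most $2\alpha/m$. Consider the event that $i$ obtains such a limit from at most $m/(6\alpha)$ of its own samples. If $p_i$ is changed to $3\alpha/m$, this event keeps at least half of its probability and violates coverage. Its probability at $p=0$ is therefore at most $1/10$. If the algorithm stops almost surely, on average at least $0.95m/2-m/10$ hypotheses thus receive more than $m/(6\alpha)$ samples.
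\end{proof}

\begin{proof}[Proof of Proposition \ref{p:thr}]
Assume $\Lambda\ge1$, and extend each $t_k$ by constants outside $[0,1]$. Let $h_x$ be the step procedure with the fixed critical angles $t_k(x)$. Put $\delta=1/(2000\sqrt n)$ and $\eta=\delta/(4\Lambda)$.

A run with budget $n$ first estimates $\bar p$ to within $\eta$, with probability $0.99$, from $O(\Lambda^2n)$ samples of uniformly chosen hypotheses. Let $x_\pm$ be the estimate plus and minus $\eta$. The run then applies Algorithm~\ref{a:run} to $h_{x_+}$ and $h_{x_-}$, with budget a large constant times $\Lambda^2\lambda m^{1/11}n$, and returns the answer if both agree. When the estimate is accurate, $h_{x_+}(p)\subseteq h(p)\subseteq h_{x_-}(p)$. So the run errs with probability at most $0.03$.

Let $n$ exceed a large constant times $\OPT(p)$. Then there is an $n$-certifier $\A$ for $h$ that certifies $p$, with both failure probabilities at most $0.01$. By Lemmas~\ref{l:run} and~\ref{l:all}, and since (C4) also holds for $h$, it suffices to construct an $O(\Lambda^2n)$-certifier for $h_x$ that certifies $p$, whenever $|x-\bar p|\le2\eta$.

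Run $\A$, but abstain unless a fresh estimate of the mean is within $3\eta$ of $x$. At an input $q$ with $|\bar q-x|>4\eta$, this abstains with probability at least $0.99$. At any other $q$ we have $|t_k(\bar q)-t_k(x)|\le\delta$ for all $k$. Obtain $q^\pm$ by adding $\pm\delta$ to all angles and truncating to $[0,\pi/2]$. As the $t_k$ are non-increasing with values in $[0,\pi/2)$,
$$h(q^+)\subseteq h_x(q)\subseteq h(q^-).$$
By \eqref{e:move}, at $q$ the algorithm $\A$ returns a set other than $h(q^+)$ with probability at most $0.015$, and likewise for $h(q^-)$. So it returns a set other than $h_x(q)$ with probability at most $0.03$. At $q=p$, the probability of abstaining is at most $0.02$.
\end{proof}

\subsection{Proofs of Section \ref{s:lower}}
\begin{proof}[Proof of Theorem \ref{t:lower}, first part]
Let $M=\lfloor m^{2/11}\rfloor$, $b=M^2$ and $\Delta^2=\alpha/b$. Consider the grid
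$$y_l=\frac{\alpha}{b+M-l/4}\in\Big(\frac{\alpha}{b+M},\,2\Delta^2\Big),\qquad l=1,\ldots,2b.$$
The minimal distance between its angles is $\delta\asymp\Delta/b$. For $S\subseteq\{1,\ldots,2b\}$, let $p^S$ consist of the $y_l$ with $l\in S$ and $m-|S|$ zeros.

If $|S|=b+M$, then $\nu_{p^S}(b+M)=b+M$, so not everything is rejected. Call $S$ \emph{regular} if $|S|=b$ and $|S\cap[1,4d]|\ge d-M/2$ for all integers $1\le d\le b/2$. By Hoeffding's inequality for sampling without replacement, a uniformly chosen set of size $b$ is regular with probability $1-o(1)$. For regular $S$, everything is rejected, and
\begin{equation}\label{e:marg}
\nu_{p^S}(j)\le j-M/2\qquad(j>b/8).
\end{equation}

(1) \emph{A certifier for regular $S$.} It rejects everything unless one of the tests below raises an alarm, in which case it abstains. It has to detect every input $q$ with $\nu_q(j)\ge j$ for some $j$. The coarse tests with $J\le b/8$ or $J\ge4b$ cover $j\le b/8$ and $j\ge8b$, and are unlikely to raise an alarm at $p^S$.

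Now let $b/8<j<8b$. The hypotheses counted by $\nu_q(j)$ have angles above $\Delta/3$. Call such a hypothesis \emph{stray} if its angle is more than $\delta/24$ from the angles of all $y_l$, $l\in S$. By \eqref{e:marg}, the others are attached to at most $j-M/2+1$ grid points. So there are at least $M/4$ strays, or at least $M/10$ disjoint \emph{close pairs}, whose angles exceed $\Delta/3$ and differ by at most $\delta/12$.

To \emph{screen} a hypothesis, draw $O(\lambda/\Delta^2)$ samples and discard it if all are zero. Estimating an angle to accuracy $x$ costs $O(\lambda/x^2)$ samples. By \eqref{e:chern}, outside an event of probability $O(m\lambda e^{-\lambda})$, no angle above $\Delta/3$ is screened out and all errors are below the stated accuracy. We work outside that event.

The \emph{stray test} selects each hypothesis with probability a large constant times $1/M$ and screens it. It estimates the survivors to accuracy $\delta/48$, and raises an alarm if an estimate is at least $\delta/48$ from the angles of all $y_l$, $l\in S$. It detects $M/4$ strays with probability at least $0.99$. At $p^S$ it raises no alarm and has expected cost $O(\lambda\Delta^{-2}(m+b^3)/M)$.

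The \emph{pair test} selects each hypothesis with probability a large constant times $M^{-1/2}$ and screens it. For $x=2^l\delta/6$, $l=\lceil\log_2b\rceil,\ldots,0$, it estimates the survivors to accuracy $x$ and discards those with no other estimate within $3x$. It raises an alarm if any remain. Of $M/10$ close pairs, one is selected with probability at least $0.99$, and that pair is never discarded.

At $p^S$, a survivor of round $x$ has a selected neighbour within $5x$. So none survives the last round, and on average $O(bx/(M\delta))$ survive round $x$. Summing over rounds, the expected cost is
$$O\Big(\frac{\lambda m}{\Delta^2\sqrt M}+\frac{\lambda b}{M\delta^2}\Big)=O\Big(\frac{\lambda}{\Delta^2}\Big(\frac m{\sqrt M}+\frac{b^3}M\Big)\Big)=O(\lambda m^{10/11}\Delta^{-2}).$$
For large $m$, this also bounds the cost of the other tests. Abstaining at a large constant multiple of it gives a certifier. By (C3), $\OPT(p^S)\lesssim\lambda m^{10/11}\Delta^{-2}$.

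(2) \emph{No algorithm is fast for all regular $S$.} Suppose that $T_\A(p^S)\le c_0m/\Delta^2$ for all regular $S$, where $c_0$ is a small constant. Pass to the certifier of (C1). For uniformly chosen $S$, it rejects everything with probability at least $0.85$ if $|S|=b$, and at most $0.1$ if $|S|=b+M$.

All p-values are below $2\Delta^2$. A sample can therefore be generated by returning $0$ with probability $1-2\Delta^2$, and looking up the p-value otherwise. With $\rho=8000c_0$, there are at most $\rho m/2$ look-ups with probability at least $0.99$. By symmetry, look-ups of new hypotheses reveal the entries of $p^S$ in uniformly random order. Up to probability $0.01+o(1)$, the run can thus be simulated from a subsample that contains each entry independently with probability $\rho$.

Given their number, the non-zero entries of this subsample form a uniformly chosen subset of the grid, whatever $|S|$ is. So only the independent counts $\mathrm{Bin}(|S|,\rho)$ and $\mathrm{Bin}(m-|S|,\rho)$ distinguish the two cases. By unimodality, the total variation distance between $\mathrm{Bin}(a,\rho)$ and $\mathrm{Bin}(a+1,\rho)$ is $\rho$ times the largest point mass of the former, which is $O(\sqrt{\rho/a})$. The two cases are therefore at distance $O(M\sqrt{\rho/b})=O(\sqrt\rho)$. This is a contradiction if $c_0$ is small.
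\end{proof}

The last proof embeds into Hommel's procedure a search for one perturbed coordinate, as in the lower bound of Chen et al.\ (2017).

\begin{proof}[Proof of Theorem \ref{t:lower}, second part]
Hommel's procedure finds the largest $k$ with $p_{(m-k+j)}>j\alpha/k$ for all $j\le k$, and rejects the $i$ with $p_i\le\alpha/k$. Consider the point
$$\Big(\frac{\alpha}{m-1/2},\frac{2\alpha}m,\ldots,\frac{(m-1)\alpha}m,1\Big).$$
On a neighbourhood $\mathcal U$ of radius polynomial in $\alpha/m$, the order of the coordinates is fixed and $k=m-1$ satisfies the condition. On $\mathcal U$, the procedure rejects nothing if $p_j>j\alpha/m$ for all $2\le j\le m-1$, and rejects exactly hypothesis $1$ otherwise.

Obtain $p^0$ by increasing the angles of coordinates $2,\ldots,m-1$ by $\Delta$. Obtain $p^j$ from $p^0$ by decreasing the angle of coordinate $j$ by $2\Delta$, for $2\le j\le m-1$.

To certify $p^j$, first find the order of the hypotheses and check that the sorted input lies in $\mathcal U$. The cost of this is polynomial in $m/\alpha$ and does not depend on $\Delta$. Then confirm $p_j\le j\alpha/m$ from $O(\Delta^{-2})$ samples. Hence $\OPT(p^j)\lesssim\Delta^{-2}$ if $\Delta$ is a sufficiently high power of $\alpha/m$.

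Let $B=\max_jT_\A(p^j)$, which we may assume finite, and pass to the certifier of (C1). At $p^0$, some $j\in\{2,\ldots,m-1\}$ has $\E N_j\le20B/(m-2)$. The probability of returning $\{1\}$ differs by at least $0.8$ between $p^0$ and $p^j$. So \eqref{e:move} gives $B\gtrsim m\Delta^{-2}$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Afshani, P., Barbay, J. and Chan, T. M. (2017). Instance-optimal geometric algorithms. \emph{J. ACM} 64.

Aronow, P. M., Kallus, N. and Lopatto, P. (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

Ben-Eliezer, O., Grossman, T. and Naor, M. (2023). On the instance optimality of detecting collisions and subgraphs. arXiv:2312.10196.

Chen, L., Gupta, A., Li, J., Qiao, M. and Wang, R. (2017). Nearly optimal sampling algorithms for combinatorial pure exploration. \emph{COLT}. arXiv:1706.01081.

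Fischer, L., Barry, T. and Ramdas, A. (2024). Multiple testing with anytime-valid Monte Carlo p-values. arXiv:2404.15586.

Gandy, A. and Hahn, G. (2014). MMCTest -- a safe algorithm for implementing multiple Monte Carlo tests. \emph{Scand. J. Stat.} 41, 1083--1101.

Gandy, A. and Hahn, G. (2016). A framework for Monte Carlo based multiple testing. \emph{Scand. J. Stat.} 43, 1046--1063. arXiv:1402.3019.

Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. \emph{COLT}.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 607--617.

Guo, W. and Peddada, S. (2008). Adaptive choice of the number of bootstrap samples in large scale multiple testing. \emph{Stat. Appl. Genet. Mol. Biol.} 7.

Hahn, G. (2020). On the expected runtime of multiple testing algorithms with bounded error. \emph{Statist. Probab. Lett.} 165. arXiv:1807.10801.

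Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scand. J. Stat.} 6, 65--70.

Hommel, G. (1988). A stagewise rejective multiple test procedure based on a modified Bonferroni test. \emph{Biometrika} 75, 383--386.

Jayram, T. S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. \emph{APPROX--RANDOM}.

Juneja, S. and Krishnasamy, S. (2019). Sample complexity of partition identification using multi-armed bandits. \emph{COLT}. arXiv:1811.05654.

Koufogiannakis, C. and Young, N. E. (2013). Greedy $\Delta$-approximation algorithm for covering with arbitrary constraints and submodular cost. \emph{Algorithmica} 66, 113--152.

Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. \emph{SODA}. arXiv:1904.09228.

Pounds, S. and Cheng, C. (2006). Robust estimation of the false discovery rate. \emph{Bioinformatics} 22, 1979--1987.

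Simchowitz, M., Jamieson, K. and Recht, B. (2017). The simulator: understanding adaptive sampling in the moderate-confidence regime. \emph{COLT}.

Tamhane, A. C., Liu, W. and Dunnett, C. W. (1998). A generalized step-up-down multiple test procedure. \emph{Canad. J. Statist.} 26, 353--363.

Zhang, M. J., Zou, J. and Tse, D. (2019). Adaptive Monte Carlo multiple testing via multi-armed bandits. \emph{ICML}. arXiv:1902.00197.
\par}

\end{document}
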